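\documentclass{svmult}

\usepackage{amsmath,amssymb}

\begin{document}

\title*{An Inverse Problem of the Higher-Order\\ Calculus of Variations on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\institute{}

\maketitle

\begin{abstract}
We ask on which compact time scales $y^{\Delta^{2r}}=0$ is the Euler-Lagrange equation of some regular Lagrangian of order $r$. For $r\geq3$, and time scales that are infinite or have sufficiently many points, we prove that this happens exactly when the forward jump is affine on the interval of integration. For $r=2$ we characterize a larger class, which contains every time scale with a M\"obius jump.
\end{abstract}


\section{Introduction}

The Euler-Lagrange equation on time scales, obtained for first-order problems by Bohner \cite{B} and by Hilscher and Zeidan \cite{HZ}, was extended to delta derivatives of order $r$ by Ferreira and Torres \cite{FT}. They assume that the forward jump is affine, $\sigma(t)=a_1t+a_0$. For the simplest Lagrangian, $(y^{\Delta^r})^2$, their equation reads
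\begin{equation}
\label{E}\tag{E}
y^{\Delta^{2r}}=0 .
\end{equation}
Later, Ferreira, Malinowska and Torres \cite{FMT} found an integral form of the Euler-Lagrange equation that is valid on every time scale, for functionals
\begin{equation}
\label{P}
\mathcal{L}[y(\cdot)]=\int_a^{\rho^{r-1}(b)}L\big(t,y(t),y^\Delta(t),\ldots,y^{\Delta^r}(t)\big)\Delta t
\end{equation}
with $y,\ldots,y^{\Delta^{r-1}}$ prescribed at both limits of integration. When the jump is affine, or the time scale is finite, the functionals of \cite{FT} can be written in the form \eqref{P}.

Here we keep the equation and allow the Lagrangian to change. \emph{On which time scales is \eqref{E} the Euler-Lagrange equation of some functional \eqref{P}?} The Lagrangian may depend on $t$, and so be adapted to the time scale. Apart from smoothness, we only ask it to be regular, that is, nondegenerate in the sense of Definition~\ref{def:var}.

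For $r=1$ every time scale qualifies, with $L=(y^\Delta)^2$. For $r\geq3$ we prove that the hypothesis of \cite{FT} is necessary: if the time scale is infinite, or has at least $N(r)$ points, then \eqref{E} has a regular Lagrangian if and only if $\sigma$ is affine on the interval of integration (Theorem~\ref{thm:main}). We do not obtain an explicit value of $N(r)$. The beam equation, $r=2$, is exceptional (Theorem~\ref{thm:beam}). For instance, on $\{-1/k:k\in\mathbb{N}\}\cup\{0\}$ the equation $y^{\Delta^4}=0$ comes from $L=(y^{\Delta^2})^2/(1-t)$, while none of $y^{\Delta^6}=0$, $y^{\Delta^8}=0,\ldots$ comes from a regular Lagrangian.

Earlier work on the inverse problem tests an equation on a given time scale. Helmholtz-type conditions for first-order Lagrangians are due to Bourdin and Cresson \cite{BC} in the discrete case, and to Dryl and Torres \cite{DT} on time scales. Gubbiotti \cite{Gub} gives a procedure that finds or excludes a Lagrangian for a given recurrence of order $2r$. It is also known that higher-order problems on time scales are in general not self-adjoint, which led Anderson and Hoffacker \cite{AH} and Guseinov \cite{Gus} to special arrangements of delta and nabla derivatives. We know of no earlier description of the time scales on which \eqref{E} itself is variational, or symmetric for some weight (Corollary~\ref{cor}).

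With the time scale as the unknown, the problem becomes an overdetermined system of nonlinear recurrences for the graininess. We express it through a symplectic form. For periodic difference equations, this link between symmetric operators and configurations of lines in a symplectic space is developed by Conley and Ovsienko \cite{CO}. The rest of the argument is arithmetic. We follow a pole of the graininess through the recurrences, in the spirit of singularity confinement \cite{GRP}, and show that for $r\geq3$ consecutive values of the graininess lie in a finitely generated multiplicative group. The finiteness theorem for unit equations then leads to the result.

The paper has two further sections. Section~\ref{sec:2} fixes the notation, quotes the results we use, and constructs the symplectic form. The theorems are proved in Section~\ref{sec:3}.


\section{Basic Definitions and Results on Time Scales}
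\label{sec:2}

We use the standard notation $\sigma$, $\rho$, $\mu$, $f^\sigma$, $f^\Delta$ and $C^r_{\mathrm{rd}}$ of \cite{BP}, and the formulas
$$f^\sigma=f+\mu f^\Delta,\qquad (fg)^\Delta=f^\Delta g+f^\sigma g^\Delta .$$
From now on $r\geq2$, and $\mathbb{T}$ is a compact time scale with minimum $a$, maximum $b$ and at least $2r+1$ points. We put
$$b_*=\rho^{r-1}(b),\qquad J=[a,b_*)\cap\mathbb{T},\qquad \bar J=J\cup\{b_*\}.$$
The hypothesis of \cite{FT}, restricted to the interval of integration, is:

\begin{description}
\item[(H)] there are $a_1>0$ and $a_0\in\mathbb{R}$ with $\sigma(t)=a_1t+a_0$ for all $t\in J$.
\end{description}

A \emph{Lagrangian} is a real function $L(t,u_0,\ldots,u_r)$ of class $C^2$ in $u\in\mathbb{R}^{r+1}$ which, together with its $u$-derivatives up to order two, is rd-continuous in $t$ and continuous in $u$ uniformly in $t$. Given $y\in C^r_{\mathrm{rd}}$, write $f_i(t)=L_{u_i}(t,y(t),\ldots,y^{\Delta^r}(t))$. We call $y$ an \emph{extremal} if
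\begin{equation}
\label{first}
\int_a^{b_*}\sum_{i=0}^r f_i(t)\eta^{\Delta^i}(t)\Delta t=0
\end{equation}
for every $\eta\in C^r_{\mathrm{rd}}$ such that $\eta,\ldots,\eta^{\Delta^{r-1}}$ vanish at $a$ and at $b_*$.

\begin{definition}
\label{def:var}
A Lagrangian is \emph{regular} if
$$\lambda(t)=\sum_{i=0}^r(-\mu(t))^{r-i}L_{u_iu_r}(t,0)$$
is bounded away from zero on $J$. Equation \eqref{E} is \emph{variational} on $\mathbb{T}$ if there is a regular Lagrangian for which every solution of \eqref{E} is an extremal.
\end{definition}

\begin{remark}
\label{rem:reg}
At a right-dense point, $\lambda$ is the Legendre coefficient $L_{u_ru_r}$. On a finite time scale $L$ can be regarded as a function of $y(t),\ldots,y(\sigma^r(t))$, and $\lambda$ is a nonzero multiple of its mixed derivative in the first and last of these variables. Regularity is then the normality condition of \cite{Gub}, imposed only along $y=0$.
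\end{remark}

The next lemma is the Euler-Lagrange equation of \cite{FMT}, stated for extremals.

\begin{lemma}
\label{lem:EL}
A function $y$ is an extremal if and only if there are continuous functions $p_0,\ldots,p_{r-1}$ on $\bar J$ such that, with $p_{-1}=0$,
\begin{equation}
\label{mom}
p_i^\Delta=f_i-p_{i-1}^\sigma\quad(0\leq i<r),\qquad p_{r-1}^\sigma=f_r\qquad\mbox{on }J.
\end{equation}
\end{lemma}
\begin{proof}
If $p$ satisfies the first $r$ equations, then
\begin{equation}
\label{parts}
\sum_{i=0}^rf_i\eta^{\Delta^i}=\Big(\sum_{i<r}p_i\eta^{\Delta^i}\Big)^\Delta+(f_r-p_{r-1}^\sigma)\eta^{\Delta^r},
\end{equation}
which proves sufficiency. Now let $y$ be an extremal, and consider those $\eta$ for which $\eta,\ldots,\eta^{\Delta^{r-1}}$ vanish at $a$. By linear algebra, the integral in \eqref{first} equals $\sum_{i<r}c_i\eta^{\Delta^i}(b_*)$ for some constants $c_i$. Solve the first $r$ equations by successive integration, with $p_i(b_*)=c_i$. Then $\int_a^{b_*}(f_r-p_{r-1}^\sigma)\eta^{\Delta^r}\Delta t=0$, and we may take $\eta^{\Delta^r}=f_r-p_{r-1}^\sigma$.
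\hfill $\Box$
\end{proof}

Let $V=\mathbb{R}[z]/(z^{2r})$, and let $P_j\subset V$ be the span of $1,z,\ldots,z^j$. Define $E:\mathbb{T}\to V$ by $E^\Delta=zE$, $E(a)=1$. Each $E(t)$ has constant term $1$, so is invertible, and $E^\sigma=(1+\mu z)E$. The solutions of \eqref{E} are the functions $y=\ell(E)$ with $\ell\in V^*$, and for them $y^{\Delta^i}=\ell(z^iE)$. In this way we identify the space $K$ of solutions with $V^*$.

A \emph{symplectic form} is a nondegenerate alternating bilinear form, and a subspace is \emph{isotropic} if the form vanishes on it. The dimensions of two mutually orthogonal subspaces of $V$ add up to at most $2r$.

\begin{lemma}
\label{lem:form}
Suppose that \eqref{E} is variational, with Lagrangian $L$. Then the extremals of the quadratic part of $L$ at $u=0$ are exactly the solutions of \eqref{E}. Moreover, there is a symplectic form $\Omega$ on $V$ for which $E(t)P_{r-1}$ is isotropic for every $t\in\bar J$.
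\end{lemma}
\begin{proof}
Write \eqref{first} for $\varepsilon y$, $y\in K$, and differentiate at $\varepsilon=0$. This shows that $L$ may be replaced by its quadratic part. Let $y$ be an extremal, let $p$ satisfy \eqref{mom}, and put $Y=(y,\ldots,y^{\Delta^{r-1}})$. From $p_i^\sigma=p_i+\mu(f_i-p_{i-1}^\sigma)$ and $p_{r-1}^\sigma=f_r$ we get
$$\sum_{i<r}(-\mu)^{r-1-i}p_i=\sum_{i\leq r}(-\mu)^{r-i}f_i .$$
The coefficient of $y^{\Delta^r}$ on the right is $\lambda$. So $y^{\Delta^r}$, and then $(Y,p)^\Delta$, is a linear function of $(Y,p)$ with bounded coefficients. By Gronwall's inequality, $(Y,p)(a)=0$ implies $Y=0$ on $\bar J$. Since $\bar J$ is the domain of $y^{\Delta^{r-1}}$, this gives $y=0$.

Choose $p=p[y]$ on a basis of $K$ and extend it linearly. The map $y\mapsto(Y,p[y])(a)$ from $K$ to $\mathbb{R}^{2r}$ is injective, hence bijective. Every extremal thus has the same initial data as an element of $K$, and coincides with it.

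For $y,\eta\in K$ let
$$\omega(y,\eta)=\sum_{i<r}\big(p_i[y]\eta^{\Delta^i}-p_i[\eta]y^{\Delta^i}\big).$$
By \eqref{parts} and the symmetry of the Hessian of $L$, this is constant on $\bar J$. Evaluation at $a$ shows that $\omega$ is symplectic. Evaluation at $t$ shows that the $r$-dimensional subspace $\{y\in K:Y(t)=0\}$ is isotropic. Its annihilator is $E(t)P_{r-1}$, which is therefore isotropic for the form $\Omega$ dual to $\omega$.
\hfill $\Box$
\end{proof}

We shall also need three known results from algebra.

\begin{theorem}
\label{thm:known}
\begin{enumerate}
\item[(a)] (Nagata, Roquette; see \cite{EG,Roq}) If a domain of characteristic zero is finitely generated as a $\mathbb{Z}$-algebra, then so is its integral closure in its quotient field, and the group of units of this closure is finitely generated.
\item[(b)] (see \cite{ESS}) Let $\Gamma$ be a finitely generated multiplicative subgroup of a field of characteristic zero. For each $s$, the equation $u_1+\cdots+u_s=1$ has only finitely many solutions in $\Gamma^s$ in which no nonempty subsum vanishes.
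\item[(c)] (\cite{Ros}) A regular function without zeros on a connected complex linear algebraic group is a constant multiple of a character.
\end{enumerate}
\end{theorem}


\section{Main Results}
\label{sec:3}

We first study the conclusion of Lemma~\ref{lem:form} along consecutive right-scattered points, writing $x_k$ for the values of $1/\mu$. In order to reach finite time scales later, we work over an arbitrary field $F$, with $V=F[z]/(z^{2r})$.

\begin{definition}
A \emph{chain} over $F$ consists of a symplectic form $\Omega$ on $V$ and nonzero elements $x_0,x_1,\ldots$ of $F$ such that $\pi_kP_{r-1}$ is isotropic for all $k\geq0$, where
$$\pi_0=1,\qquad\pi_k=(z+x_0)\cdots(z+x_{k-1}).$$
The chain is \emph{positive} if $F$ is an ordered field and all $x_k>0$. The \emph{entries} of $\Omega$ are the elements $\Omega(z^i,z^j)$, and its \emph{degree} is the largest $i+j$ for which the entry is nonzero.
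\end{definition}

By nondegeneracy the degree is at least $2r-1$. If $f\in V$ is invertible, then $\Omega(f\cdot,f\cdot)$ has the same degree as $\Omega$, and the ideal $z^rV$ is isotropic for both forms or for neither. The \emph{shift} of a chain by $j$ steps is the chain $\Omega(\pi_j\cdot,\pi_j\cdot)$, $x_j,x_{j+1},\ldots$

Since $\pi_k,\ldots,\pi_{k+j}$ span $\pi_kP_j$, any $2r$ consecutive $\pi_k$ form a basis of $V$, and
\begin{equation}
\label{band}
\Omega(\pi_j,\pi_k)=0\qquad\mbox{for }|j-k|<r .
\end{equation}
We put $\gamma_k=\Omega(\pi_k,\pi_{k+r})=\Omega(\pi_k,\pi_kz^r)$, and denote by $h_n$ the complete homogeneous symmetric polynomial of degree $n$.

\begin{lemma}
\label{lem:id}
In every chain $\gamma_k\neq0$, and
\begin{align}
\Omega(\pi_kf,\pi_kz^r)&=\gamma_kf(-x_k),\qquad f\in P_{r-1},\label{i1}\\
\gamma_{k+r}&=x_k^{2r}\gamma_k,\label{i2}\\
h_{2r-1}(x_k,x_{k+1})\gamma_{k+1}&=x_k^{2r}\big[\Omega(\pi_k,\pi_kz^{r+1})+(x_k+\cdots+x_{k+r})\gamma_k\big],\label{i3}\\
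h_{2r-1}(x_k,x_{k+1})\gamma_{k+1}&=x_k^{2r}(x_{k-r+1}+\cdots+x_{k+r})\gamma_k,\qquad k\geq r-1.\label{i4}
\end{align}
In a positive chain, the sequence $(x_k)$ determines $\Omega$ up to a constant factor.
\end{lemma}
\begin{proof}
We have $\pi_kf-f(-x_k)\pi_k\in\pi_{k+1}P_{r-2}$. This space is orthogonal to both $\pi_kP_{r-1}$ and $\pi_{k+1}P_{r-1}$, whose sum contains $\pi_kz^r$. This proves \eqref{i1}. If $\gamma_k$ were zero, $\pi_kP_{r-1}$ would be orthogonal to $\pi_kP_r$, which is impossible.

Newton's interpolation formula is the polynomial identity
\begin{equation}
\label{newton}
z^{2r}\pi_k=\sum_{j=0}^{2r}(-1)^jh_{2r-j}(x_k,\ldots,x_{k+j})\pi_{k+j},
\end{equation}
and both sides are zero in $V$. Pairing with $\pi_{k+r}$ and using \eqref{band} gives \eqref{i2}. Pairing with $\pi_{k+r+1}$ gives
$$h_{2r-1}(x_k,x_{k+1})\gamma_{k+1}=x_k^{2r}\,\Omega(\pi_k,\pi_{k+r+1}).$$
Expanding $\pi_{k+r+1}/\pi_k$ in powers of $z$, we obtain \eqref{i3}. If we write \eqref{newton} with $k-r+1$ in place of $k$ and pair it with $\pi_k$, we find $\Omega(\pi_k,\pi_{k+r+1})=(x_{k-r+1}+\cdots+x_{k+r})\gamma_k$, whence \eqref{i4}.

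For $k\geq r-1$, the values of $\Omega(\pi_k,\cdot)$ on the basis $\pi_{k-r+1},\ldots,\pi_{k+r}$ are $0,\ldots,0,\gamma_k$. In a positive chain \eqref{i4} determines all these $\gamma_k$ from $\gamma_{r-1}$, and the last assertion follows.
\hfill $\Box$
\end{proof}

The next lemma shows that, for $r\geq3$, a pole of the graininess forces $r$ consecutive poles.

\begin{lemma}
\label{lem:val}
Let $r\geq3$, and let $\mathcal{O}$ be a discrete valuation ring with quotient field $F$ and maximal ideal $\mathfrak{m}$. Consider a chain over $F$ whose form has entries in $\mathcal{O}$ and is nondegenerate modulo $\mathfrak{m}$.
\begin{enumerate}
\item[(i)] If $x_0\in\mathcal{O}$, then $x_1,\ldots,x_{r-1}\in\mathcal{O}$ and $\gamma_0,\ldots,\gamma_{r-1}$ are units.
\item[(ii)] If $x_0\in\mathfrak{m}$, then $x_1,\ldots,x_{r-1}\in\mathfrak{m}$ and $z^rV$ is isotropic modulo $\mathfrak{m}$.
\end{enumerate}
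\end{lemma}
\begin{proof}
(i) Let $0\leq j\leq r-1$, and assume $x_0,\ldots,x_{j-1}\in\mathcal{O}$. By \eqref{i1}, $\gamma_jx_j^i\in\mathcal{O}$ for $0\leq i\leq r-1$. The space $\pi_jP_{r-1-j}$, of dimension $r-j$, is orthogonal to $P_{r-1}+\pi_jP_{r-1}=P_{r+j-1}$. Modulo $\mathfrak{m}$ it cannot also be orthogonal to $\pi_jz^r$, since $\dim P_{r+j}=r+j+1$. Hence $\gamma_jx_j^i$ is a unit for some $i\leq r-1-j$. If $j\geq1$, then $\gamma_jx_j^{i+1}\in\mathcal{O}$, so $x_j\in\mathcal{O}$. For $j=0$ this holds by assumption. As $\gamma_j$ and $x_j$ lie in $\mathcal{O}$ and $\gamma_jx_j^i$ is a unit, $\gamma_j$ is a unit.

(ii) Scale the valuation $\nu$ so that $\nu(x_0)=1$. Then $\nu(\gamma_r)=2r$ by \eqref{i2}. Divide $z^{2r}=\pi_rQ+R$ in $\mathcal{O}[z]$, with $Q$ monic of degree $r$. By \eqref{newton},
$$R=\sum_{j<r}R_j\pi_j,\qquad R_j=(-1)^jh_{2r-j}(x_0,\ldots,x_j).$$
In $V$ we have $\pi_rz^r+R\in\pi_rP_{r-1}$, so \eqref{i1} gives $\gamma_r(-x_r)^j=\Omega(R,\pi_rz^j)$ for $j<r$. For $i<r$, the element $\pi_i$ is orthogonal to $P_{r+i-1}$ by \eqref{band}. Therefore
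\begin{equation}
\label{tri}
\gamma_r(-x_r)^j=\gamma_jR_j+\sum_{i<j}c_{ij}R_i,\qquad c_{ij}\in\mathcal{O},\quad 0\leq j<r .
\end{equation}
If all $R_j\in\mathfrak{m}$, then $x_j^{2r}=R(-x_j)\in\mathfrak{m}$ for $j<r$. Thus $\pi_r\equiv z^r$ modulo $\mathfrak{m}$, and (ii) follows.

Suppose instead that some $R_j$ is a unit. The system \eqref{tri} is invertible over $\mathcal{O}$, so the least valuation of its left-hand sides is zero. Hence $\gamma_rx_r^{r-1}$ is a unit, and
$$\nu(x_r)=-\xi,\qquad \xi=\frac{2r}{r-1}>2 .$$
Induction in \eqref{tri} gives $\nu(R_j)=2r-j\xi$ for $j<r$. Since $\nu(R_1)<2r-1$, we must have $\nu(x_1)<\nu(x_0)$, and then $\nu(R_1)=(2r-1)\nu(x_1)$. Next,
$$\nu(R_2)=2r-2\xi<2r-\xi-\nu(x_1)=(2r-2)\nu(x_1).$$
So $\nu(x_2)<\nu(x_1)$ and $\nu(R_2)=(2r-2)\nu(x_2)$. We have found
\begin{equation}
\label{v12}
\nu(x_1)=\frac{r-2}{2r-1}\,\xi,\qquad \nu(x_2)=\frac{r-3}{2r-2}\,\xi .
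\end{equation}
Now $\pi_{r+1}/x_r\equiv\pi_r$ modulo $\mathfrak{m}$. Comparing \eqref{i1} for $k=r$ and $k=r+1$, with $f=z^{r-1}$, we see that $x_r^{-2}\gamma_{r+1}x_{r+1}^{r-1}$ is a unit. As $\gamma_{r+1}=x_1^{2r}\gamma_1$,
\begin{equation}
\label{vr}
\nu(x_{r+1})=-\frac{2\xi+2r\nu(x_1)}{r-1}=-\frac{2r+2}{2r-1}\,\xi<-\xi .
\end{equation}
Finally take $k=1$ in \eqref{i3}. Both $\gamma_1$ and $\gamma_2$ are units, and $x_{r+1}\gamma_1$ is the only term of least valuation in the bracket. Hence $(2r-1)\nu(x_2)=2r\nu(x_1)+\nu(x_{r+1})$. By \eqref{v12} and \eqref{vr} this says
$$(2r-1)^2(r-3)=(2r-2)(2r^2-6r-2),$$
that is, $5r=7$, a contradiction.
\hfill $\Box$
\end{proof}

\begin{lemma}
\label{lem:fg}
Let $r\geq3$. The elements $x_k$ of a positive chain lie in a finitely generated subgroup of $F^*$.
\end{lemma}
\begin{proof}
By \eqref{i1} and induction, all $x_k$ belong to the field generated by the entries of $\Omega$. We may assume that this field is $F$.

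\emph{First case: $z^rV$ is not isotropic.} Choose an entry $c=\Omega(z^i,z^j)\neq0$ with $i,j\geq r$. Let $\mathcal{R}$ be the ring generated by the entries of $\Omega$, by $x_0$, and by the inverses of $x_0$, $c$ and $\det\Omega$. Let $\mathcal{O}\supset\mathcal{R}$ be a discrete valuation ring of $F$, and suppose that $x_0,\ldots,x_k$ are units of $\mathcal{O}$. Then $\pi_k$ and $\pi_{k+1}$ are invertible in $\mathcal{O}[z]/(z^{2r})$. So Lemma~\ref{lem:val} applies to the shifts by $k$ and $k+1$ steps, and for neither is $z^rV$ isotropic modulo $\mathfrak{m}$. Part (i) for the first shift gives $x_{k+1}\in\mathcal{O}$, and part (ii) for the second gives $x_{k+1}\notin\mathfrak{m}$.

Thus every $x_k$ is a unit of every such $\mathcal{O}$. The integral closure of $\mathcal{R}$ is a normal Noetherian domain, hence the intersection of these rings. Theorem~\ref{thm:known}(a) finishes this case.

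\emph{Second case: $z^rV$ is isotropic.} Put $U=F[z]/(z^r)$. We proceed in three steps.

\emph{Step 1: a periodicity in $U$.} Any $r$ of the $\pi_k$ are linearly independent in $U$. Indeed, let $E_k=\pi_k/\pi_k(0)$ and $k_1<\cdots<k_r$. We have
$$E_{k_{j+1}}-E_{k_j}=z\sum_{k_j\leq l<k_{j+1}}x_l^{-1}E_l .$$
Subtracting consecutive columns therefore expresses $\det(E_{k_1},\ldots,E_{k_r})$ as a positive combination of determinants of the same kind of order $r-1$. By induction it is positive.

The formula $\langle f,g\rangle=\Omega(f,z^rg)$ defines a nondegenerate bilinear form on $U$. Define $T\in GL(U)$ by $\langle Tg,f\rangle=\langle f,g\rangle$. By \eqref{i1}, $\langle\pi_j,\pi_k\rangle=0$ for $1\leq j-k\leq r-1$. So both $\langle T\pi_k,\cdot\rangle$ and $\langle\pi_{k+r},\cdot\rangle$ vanish on the hyperplane spanned by $\pi_{k+1},\ldots,\pi_{k+r-1}$, and they are proportional. We can thus choose nonzero multiples $e_k\in U$ of the $\pi_k$ such that
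$$e_{k+r}=Te_k,\qquad k\geq0 .$$
The order of $F$ is not needed any more. We embed the finitely generated field $F$ in $\mathbb{C}$ and extend scalars.

\emph{Step 2: a space of dimension at most three.} Let $\mathcal{A}$ be the space of endomorphisms $X$ of $U$ with trace zero such that
$$Xe_k=\alpha_ke_k+\beta_ke_{k+1}\qquad\mbox{for all }k\geq0,$$
with scalars $\alpha_k,\beta_k$ depending on $X$. We claim that $\dim\mathcal{A}\leq3$. Fix $m\geq2r+1$. It suffices to show that $\beta_{m-2}=\beta_{m-1}=\beta_m=0$ implies $X=0$.

Let $\sum c_je_j=0$ be the linear relation among $e_{m-r},\ldots,e_m$, and $\sum c'_je_j=0$ the one among $e_{m-r-1},\ldots,e_{m-1}$. By Step 1 each is unique up to a factor and has $r+1$ nonzero coefficients. Applying $X$ to the first gives a relation among the same vectors, so $c_j\alpha_j+c_{j-1}\beta_{j-1}=\kappa c_j$ for some $\kappa$. Taking $j=m,m-1,m-2$, we get $\alpha_m=\alpha_{m-1}$ and
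$$c_{m-2}(\alpha_{m-2}-\alpha_{m-1})+c_{m-3}\beta_{m-3}=0 .$$
In the same way the second relation, with $j=m-1,m-2$, gives
$$c'_{m-2}(\alpha_{m-2}-\alpha_{m-1})+c'_{m-3}\beta_{m-3}=0 .$$
These two equations are independent, since otherwise a nontrivial combination of the two relations would involve at most $r$ vectors. Hence $\beta_{m-3}=0$ and $\alpha_{m-2}=\alpha_{m-1}=\alpha_m$. Repeating the argument with $m-1,m-2,\ldots$, we find that $X$ acts by one scalar on $r$ consecutive $e_k$. As its trace is zero, $X=0$.

\emph{Step 3: absence of zeros.} Let $G$ be the Zariski closure of $\{T^m:m\geq0\}$ in $GL(U)$. It is an algebraic group, and each of its components contains some $T^m$ with $m\geq0$. Conjugation by $T$, hence by $G$, preserves $\mathcal{A}$. The operator $Z$ of multiplication by $z$ belongs to $\mathcal{A}$, because $z\pi_k=-x_k\pi_k+\pi_{k+1}$. We can therefore define regular functions $\varphi_k,\psi_k$ on $G$ by
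$$g^{-1}Zg\,e_k=-\varphi_k(g)e_k+\psi_k(g)e_{k+1}.$$
They satisfy
$$\varphi_{k+r}(g)=\varphi_k(gT),\qquad\varphi_k(T^m)=x_{k+rm}\neq0,\qquad\psi_k(T^m)\neq0 .$$
The equation $(g^{-1}Zg)^re_k=0$ is a multiple of the fixed relation among $e_k,\ldots,e_{k+r}$. Comparing its first and last coefficients, we obtain constants $C_k\neq0$ with
\begin{equation}
\label{power}
\varphi_k^r=C_k\,\psi_k\psi_{k+1}\cdots\psi_{k+r-1}.
\end{equation}

Suppose that $\varphi_k(g_0)=0$. If $\varphi_j(g_0)=0$ for all $j\geq k$, then $\varphi_k$ vanishes on the dense set $\{g_0T^m:m\geq0\}$, which is impossible. So, increasing $k$, we may assume $\varphi_k(g_0)=0\neq\varphi_{k+1}(g_0)$. By \eqref{power} for $k+1$, none of $\psi_{k+1},\ldots,\psi_{k+r}$ vanishes at $g_0$. By \eqref{power} for $k$, the function $\psi_k$ then vanishes at $g_0$ to order at least $r\geq3$.

For $W$ in the Lie algebra of $G$, the function $s\mapsto\psi_k(g_0e^{sW})$ is a linear functional of $e^{-s\,\mathrm{ad}W}(g_0^{-1}Zg_0)\in\mathcal{A}$. By Step 2 it solves a monic linear differential equation of order at most three with constant coefficients. Having a triple zero, it vanishes identically. Thus $\psi_k$ is zero near $g_0$, and so on the component of $g_0$. This contradicts $\psi_k(T^m)\neq0$.

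Hence no $\varphi_k$ has a zero. Choose $n\geq1$ with $T^n$ in the identity component of $G$. By Theorem~\ref{thm:known}(c), $x_{k+rnm}=\varphi_k(T^{nm})=x_k(x_{k+rn}/x_k)^m$. So all the $x_k$ lie in the group generated by $x_0,\ldots,x_{2rn-1}$.
\hfill $\Box$
\end{proof}

\begin{lemma}
\label{lem:deg}
Let $r\geq3$. The form of a positive chain has degree $2r-1$.
\end{lemma}
\begin{proof}
We first show that $q_k=x_{k+1}/x_k$ takes finitely many values. By Lemma~\ref{lem:fg} and \eqref{i2}, some finitely generated group $\Gamma$ contains $-1$ and all $x_k$ and $\gamma_k$. For $k\geq r-1$, equation \eqref{i4} reads
\begin{equation}
\label{unit}
x_{k-r+1}+\cdots+x_{k+r}=w_k+w_kq_k+\cdots+w_kq_k^{2r-1},\qquad w_k=\frac{\gamma_{k+1}}{\gamma_kx_k}.
\end{equation}
Each side has $2r$ terms, all positive and in $\Gamma$. Split the difference of the two sides into minimal vanishing subsums. By Theorem~\ref{thm:known}(b), the quotient of two terms of one subsum lies in a finite set independent of $k$. So there is a finite set $\Sigma$, containing $1$, such that for $q_k\notin\Sigma$ no subsum has two terms from the right-hand side. By positivity every subsum has terms from both sides. Hence, for $q_k\notin\Sigma$, the terms on the left of \eqref{unit} are a permutation of those on the right, and in particular are distinct.

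Let $\Sigma'\supset\Sigma$ be the finite set of $q$ such that $q^e\in\Sigma$ for some integer $e$ with $0<|e|<2r$. Suppose $q_k\notin\Sigma'$ for some $k\geq r-1$. By the above, $q_{k+1}=q_k^e$ with $0<|e|<2r$. Then $q_{k+1}\notin\Sigma$, and likewise $q_k$ is an integer power of $q_{k+1}$. So $e=\pm1$, and $x_{k+2}\neq x_k$ excludes $e=-1$. Thus $q_{k+1}=q_k$, and the sequence is constant from $k$ on. In any case it takes finitely many values.

Multiplying $r$ consecutive equations \eqref{i4} and using \eqref{i2}, we get
$$\prod_{i=k}^{k+r-1}\frac{x_i^{2r}(x_{i-r+1}+\cdots+x_{i+r})}{h_{2r-1}(x_i,x_{i+1})}=x_k^{2r}.$$
This homogeneous relation determines $x_{k+2r-1}$ from the preceding $3r-2$ terms. So each $q_k$ with $k\geq3r-3$ is a fixed function of the preceding $3r-3$ ratios, and $(q_k)$ is eventually periodic. After a shift we may assume $x_{k+m}=\kappa x_k$ for all $k$, with $m\geq1$ and $\kappa>0$.

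Define $\theta\in GL(V)$ by $(\theta f)(z)=\pi_m(z)f(z/\kappa)/\pi_m(0)$. Then
$$\theta z^i=\kappa^{-i}(z^i+\tau z^{i+1}+\cdots),\qquad\tau=x_0^{-1}+\cdots+x_{m-1}^{-1}>0 .$$
Since $\theta(\pi_kP_{r-1})=\pi_{k+m}P_{r-1}$, the uniqueness in Lemma~\ref{lem:id} gives $\Omega(\theta\cdot,\theta\cdot)=c\,\Omega$ for some $c$. Let $d$ be the degree of $\Omega$. The entries with $i+j=d$ give $c=\kappa^{-d}$, while determinants give $c^{2r}=\kappa^{-2r(2r-1)}$. If $d\geq2r$, it follows that $\kappa=c=1$. The entries with $i+j=d-1$ then give
$$\Omega(z^{i+1},z^j)+\Omega(z^i,z^{j+1})=0 .$$
So $\Omega(z^i,z^{d-i})=(-1)^i\Omega(1,z^d)=0$ for all $i$, because $z^d=0$ in $V$. This contradicts the definition of $d$.
\hfill $\Box$
\end{proof}

\begin{lemma}
\label{lem:fin}
For each $r\geq3$ there is $N_0\geq2$ with the following property. If $x_0,\ldots,x_{N_0-1}$ are positive real numbers, and $\Omega$ is a real symplectic form for which $\pi_kP_{r-1}$ is isotropic for $0\leq k\leq N_0$, then $\Omega$ has degree $2r-1$.
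\end{lemma}
\begin{proof}
Otherwise choose a counterexample for every $N_0$, and take their ultraproduct along a nonprincipal ultrafilter. Each $x_k$ is defined, and each isotropy condition holds, for all but finitely many $N_0$. We obtain a positive chain over an ultrapower of $\mathbb{R}$, which is an ordered field. One of the finitely many entries with $i+j\geq2r$ and $i,j<2r$ is nonzero, contrary to Lemma~\ref{lem:deg}.
\hfill $\Box$
\end{proof}

We now return to time scales. For $\Omega$ as in Lemma~\ref{lem:form}, put $\Omega_{i,j}(t)=\Omega(E(t)z^i,E(t)z^j)$. These functions are continuous, and the product rule gives
\begin{equation}
\label{evol}
\Omega_{i,j}^\Delta=\Omega_{i+1,j}+\Omega_{i,j+1}+\mu\,\Omega_{i+1,j+1}.
\end{equation}
For $i,j<r$ they vanish on $\bar J$. Taking $j=r-1$ in \eqref{evol}, we find
\begin{equation}
\label{col}
\Omega_{i,r}=-\mu\,\Omega_{i+1,r}\qquad\mbox{on }J,\quad 0\leq i\leq r-2 .
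\end{equation}

\begin{theorem}
\label{thm:main}
For every $r\geq3$ there is an integer $N(r)$ such that, on every compact time scale that is infinite or has at least $N(r)$ points, the following are equivalent:
\begin{enumerate}
\item[(i)] equation \eqref{E} is variational;
\item[(ii)] hypothesis (H) holds;
\item[(iii)] the extremals of $L=u_r^2$ are exactly the solutions of \eqref{E}.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $N(r)=\max(N_0+r,2r+1)$, so that $J$ has at least $N_0$ points. The Lagrangian $u_r^2$ is regular, so (iii) implies (i).

Assume (ii). On $J$, the delta derivative of $t^j$ is a polynomial of degree $j-1$ with leading coefficient $1+a_1+\cdots+a_1^{j-1}>0$. Hence, for $y\in K$, the function $y^{\Delta^r}$ agrees on $J$ with a polynomial of degree at most $r-1$. Define polynomials $p_{r-1},\ldots,p_0$ successively by
$$p_{r-1}(a_1t+a_0)=2y^{\Delta^r}(t),\qquad p_{i-1}(a_1t+a_0)=-p_i^\Delta(t),$$
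with $\deg p_i\leq i$. Then $p_0^\Delta=0$, and \eqref{mom} holds for $L=u_r^2$. Lemmas~\ref{lem:EL} and~\ref{lem:form} give (iii).

Assume (i). The function $\Omega_{r-1,r}$ has no zero in $J$, for at such a point \eqref{col} would make $E(t)P_{r-1}$ orthogonal to $E(t)P_r$. Thus
\begin{equation}
\label{mu}
\mu=-\Omega_{r-2,r}/\Omega_{r-1,r}\qquad\mbox{on }J,
\end{equation}
and $\mu$ is continuous on $J$. If $\mu=0$ on $J$, then (H) holds. So let $s\in J$ be right-scattered.

If $s>a$, then $s$ is left-scattered, since otherwise $\mu(t)\to0$ as $t\to s^-$. Hence $\rho(s)<s$ is a right-scattered point of $J$. Next, if $s'=\sigma(s)$ belongs to $J$, then $s'$ is right-scattered. Indeed, if $\mu(s')=0$, then $E(s')P_{r-2}$ is orthogonal to $E(s')P_r$ by \eqref{col}. It is also orthogonal to $E(s)P_{r-1}$, which contains it. So it is orthogonal to their sum $E(s)P_{r+1}$, although $(r-1)+(r+2)>2r$.

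The consecutive right-scattered points around $s$ therefore either exhaust $J$ or are infinite in number. In both cases we can choose $s$ so that $s,\sigma(s),\ldots,\sigma^{N_0-1}(s)$ are right-scattered points of $J$. With $x_k=1/\mu(\sigma^k(s))$, the element $E(\sigma^k(s))$ is a scalar multiple of $E(s)\pi_k$. By Lemma~\ref{lem:fin}, the form $\Omega(E(s)\cdot,E(s)\cdot)$ has degree $2r-1$, and then so does $\Omega(E(t)\cdot,E(t)\cdot)$ for every $t$.

By \eqref{evol}, the functions $\Omega_{i,j}$ with $i+j=2r-1$ are constant, and $\Omega_{r-2,r}^\Delta=\Omega_{r-1,r}+\Omega_{r-2,r+1}$ is constant as well. Now \eqref{mu} shows that $\sigma$ is affine on $J$. Its slope is positive because $\sigma(s)<\sigma(\sigma(s))$. This proves (ii).
\hfill $\Box$
\end{proof}

On a finite time scale $\{t_0<\cdots<t_m\}$, write
$$y^{\Delta^{2r}}(t_{j-r})=\sum_{|k-j|\leq r}M_{jk}\,y(t_k),\qquad j\in I=\{r,\ldots,m-r\}.$$
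Then $(M_{jk})_{j,k\in I}$ is the matrix of $\Delta^{2r}$ with clamped boundary conditions.

\begin{corollary}
\label{cor}
Let $r\geq3$, and let $\mathbb{T}$ be finite with at least $N(r)$ points. There are nonzero real weights $w_j$ such that $w_jM_{jk}=w_kM_{kj}$ for all $j,k\in I$ if and only if (H) holds.
\end{corollary}
\begin{proof}
Given the weights, define a symmetric matrix $(S_{jk})_{0\leq j,k\leq m}$ by $S_{jk}=S_{kj}=w_jM_{jk}$ for $j\in I$. If neither index is in $I$, let $S_{jk}$ be $1$ for $|j-k|=r$ and $0$ otherwise. Assign each monomial of $\sum S_{jk}y(t_j)y(t_k)$ to a block of $r+1$ consecutive points containing $t_j$ and $t_k$. This writes the sum in the form \eqref{P}. Since all $S_{k,k+r}\neq0$, the Lagrangian is regular by Remark~\ref{rem:reg}. Every solution of \eqref{E} is an extremal, so (H) holds.

Conversely, under (H) the derivative of $\int_a^{b_*}(y^{\Delta^r})^2\Delta t$ with respect to $y(t_j)$, $j\in I$, is a nonzero linear form in $y(t_{j-r}),\ldots,y(t_{j+r})$ that vanishes on $K$. So it equals $w_j\sum_kM_{jk}y(t_k)$ with $w_j\neq0$, and the symmetry of the Hessian gives the claim.
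\hfill $\Box$
\end{proof}

Both cases of Lemma~\ref{lem:fg} use $r\geq3$. For $r=2$ the answer is indeed different.

\begin{theorem}
\label{thm:beam}
Let $r=2$, and let $\mathbb{T}$ be a compact time scale with at least five points. The equation $y^{\Delta^4}=0$ is variational if and only if there are a constant $c$ and continuous functions $A,B,C,D$ on $\bar J$, with $\inf_J|A^\sigma|>0$, such that on $J$
\begin{equation}
\label{beam}
D^\Delta=c,\quad A^\Delta=D,\quad B^\Delta=D^\sigma,\quad C^\Delta=-A^\sigma-B,\quad C=\mu B .
\end{equation}
Its solutions are then exactly the extremals of $L=A^\sigma(t)u_2^2+c\,u_1^2$.
\end{theorem}
\begin{proof}
If the equation is variational, put
$$c=\Omega_{2,3},\quad D=\Omega_{1,3},\quad A=\Omega_{0,3},\quad B=\Omega_{1,2},\quad C=-\Omega_{0,2}.$$
By \eqref{evol} and \eqref{col}, $c$ is constant and \eqref{beam} holds. Multiplication by $E(t)$ has determinant one, so the Pfaffian of $(\Omega_{i,j}(t))$ is a nonzero constant. On $J$ it equals $CD+AB=A^\sigma B$. As $B$ is bounded, $A^\sigma$ is bounded away from zero.

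Conversely, assume \eqref{beam}. For $y=\ell(E)\in K$ put $y_i=\ell(z^iE)$ and
$$p_0=cy_1-Dy_2+By_3,\qquad p_1=Ay_2+Cy_3 .$$
Since $y_3$ is constant, we obtain
$$p_0^\Delta=0,\qquad p_1^\Delta=Dy_2-By_3=cy_1-p_0^\sigma,\qquad p_1^\sigma=A^\sigma y_2 .$$
This is \eqref{mom} for the regular Lagrangian $L/2$. Lemmas~\ref{lem:EL} and~\ref{lem:form} complete the proof.
\hfill $\Box$
\end{proof}

\begin{example}
Suppose that $\sigma$ agrees on $J$ with a M\"obius map that is not affine, so that $(\sigma(t)+\alpha)(t+\beta)=\kappa$ for some constants $\alpha$, $\beta$ and $\kappa\neq0$. Then
$$c=0,\quad D=1,\quad A=t+\alpha,\quad B=t+\beta,\quad C=\kappa-AB$$
satisfy the conditions of Theorem~\ref{thm:beam}, and $L=u_2^2/(t+\beta)$ is a Lagrangian for $y^{\Delta^4}=0$. The time scale $\{-1/k:k\in\mathbb{N}\}\cup\{0\}$ is the case $\sigma(t)=t/(1-t)$.
\end{example}

\begin{example}
There are also solutions that are neither affine nor M\"obius. Start from $t_0=0$, $\mu_0=1/4$, $A_0=-1$, $B_0=2$, and set
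\begin{gather*}
t_{k+1}=t_k+\mu_k,\qquad A_{k+1}=A_k+\mu_kt_k,\qquad B_{k+1}=B_k+\mu_kt_{k+1},\\
\mu_{k+1}=-\mu_kA_{k+1}/B_{k+1}.
\end{gather*}
By induction $0\leq t_k\leq1/2$, $-1\leq A_k\leq-3/4$, $B_k\geq2$ and $0<\mu_{k+1}\leq\mu_k/2$. On the closure of $\{t_k\}$, Theorem~\ref{thm:beam} applies with $c=1$, $D=t$ and $C=\mu B$. The recurrences give $A_{k+1}B_k=-2$ for all $k$, so four consecutive points have cross-ratio
$$\frac{(t_{k+2}-t_k)(t_{k+3}-t_{k+1})}{\mu_k\mu_{k+2}}=\frac12(B_{k+1}-A_{k+1})(B_{k+2}-A_{k+2}).$$
This increases strictly with $k$, because the positive quantity $B_k-A_k$ grows by $\mu_k^2$ at each step. An affine or M\"obius jump would keep it constant.
\end{example}

\begin{remark}
Some lower bound on the number of points is needed in Theorem~\ref{thm:main}. If $\mathbb{T}$ has exactly $2r+1$ points, then $I$ has one element, and the construction in the proof of Corollary~\ref{cor} makes \eqref{E} variational whatever the points are. Lemma~\ref{lem:fin} gives no explicit value for $N_0$, and we do not know the least possible $N(r)$.
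\end{remark}


\end{document}
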